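# Optimal Eigengaps for Low-Rank Matrices on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Robust PCA on Graphs replaces the nuclear norm by two graph regularizers. Its analysis assumes that the rows and columns of the clean matrix lie in the span of the first $k$ eigenvectors of two graphs, and its error is governed by the ratios $\lambda_k/\lambda_{k+1}$. We ask which low-rank matrices satisfy this assumption and how small the ratios can be made. We use normalized Laplacians of weighted graphs with loops allowed, and $p\times n$ matrices of rank $2\le r\le\min(p,n)-2$ with no zero row or column. Every such matrix satisfies the assumption with $k=r+1$ and ratio $1-1/r$, without any incoherence condition. This constant is optimal in the worst case, and average degree $O(r^2)$ suffices for ratio $1-1/(2r)$. For fixed $r$ and growing $k$, the best worst-case ratio has exact order $k^{-1/(r-1)}$. For an individual matrix, we bound the best ratio above and below by clustering costs with $k$ and $2k$ centers, up to factors depending only on $r$. The graphs are built from the clean matrix, so these results describe what the model can represent.

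## I. Introduction

Two descriptions of low-dimensional data are in common use. In principal component analysis (PCA), the data matrix has small rank. In signal processing on graphs, its rows and columns are combinations of a few low-frequency Laplacian eigenvectors. The second description is attractive because it can be enforced with sparse matrix products, without repeated singular value decompositions.

How much is lost in passing from the first description to the second? An arbitrary subspace has no sign structure, whereas a graph has nonnegative weights. A low-frequency subspace is also of little use unless an eigengap separates it from the rest of the spectrum. It is not clear that a given subspace has a graph meeting both requirements, let alone a sparse one.

### A. Focus of this work

We study the best eigengap that any graph can provide for a given subspace, as a function of the rank $r$ and of the number $k$ of eigenvectors used. We call $k$ the *bandwidth*. The subspace must lie exactly in the span of these eigenvectors.

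### B. Low-rank matrices on graphs and related work

Shahid, Perraudin, Kalofolias, Puy and Vandergheynst [1] introduced Fast Robust PCA on Graphs (FRPCAG):
$$\min_U\ \|X-U\|_1+\gamma_1\operatorname{tr}(U\mathcal L_1U^\top)+\gamma_2\operatorname{tr}(U^\top\mathcal L_2U).$$
They call $X^*\in\mathbb R^{p\times n}$ *$(k_1,k_2)$-low-rank on the graphs* if its rows lie in the span of the first $k_1$ eigenvectors of $\mathcal L_1$, and its columns in the span of the first $k_2$ eigenvectors of $\mathcal L_2$. For such $X^*$, they bound the high-frequency part of the solution by a noise term plus
$$\|X^*\|_F^2\Big(\frac{\lambda_{k_1}}{\lambda_{k_1+1}}+\frac{\omega_{k_2}}{\omega_{k_2+1}}\Big),\tag{1}$$
where $\lambda$ and $\omega$ are the two spectra. They argue from examples that clusterable low-rank data fit this model with small ratios. The model is developed further in [2].

Graphs with prescribed eigenvectors appear in several fields. Lovász [3] and Izmestiev [4] attach a matrix to the edge graph of a convex polytope surrounding the origin. It has one negative eigenvalue, and its kernel is spanned by the vertex coordinates. Gillis and Kumar [5] show that every $r$-dimensional subspace lies in the span of $r+1$ nonnegative vectors. Segarra et al. [6] infer graphs from given eigenvectors by convex optimization. Babecki, Steinerberger and Thomas [7] study subgraphs that keep the first eigenpairs of a given graph.

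### C. Contributions

All results concern normalized Laplacians with loops allowed, and matrices of rank $2\le r\le \min(p,n)-2$ with no zero row or column.

1. Every such matrix is $(r+1,r+1)$-low-rank on two graphs, with both ratios equal to $1-1/r$. No smaller ratio is possible for all matrices at this bandwidth (Theorem 3).
2. Average degree $O(r^2)$ suffices for ratio $1-1/(2r)$ (Corollary 7). A generic subspace of $\mathbb R^n$ needs $r(n-k)$ edges at bandwidth $k$ (Proposition 12).
3. At bandwidth $k\ge r+1$, the best worst-case ratio lies between $c\,k^{-1/(r-1)}$ and $Cr\,k^{-1/(r-1)}$. Any fixed ratio below one requires bandwidth exponential in $r$ in the worst case (Theorem 10).
4. For each matrix, the best ratio is bounded above and below by clustering costs with $k$ and $2k$ centers, up to powers of $r$ (Theorem 11).

### D. Connections and differences with the state of the art

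The mere existence of a graph at bandwidth $r+1$ is close to [3]–[5]. Those works do not give a lower bound on the relative eigengap that is uniform over all data. To our knowledge, both the constant $1-1/r$ and the exponent $1/(r-1)$ are new.

Higher-order Cheeger inequalities [8]–[10] relate the eigenvalues of a fixed graph to its sparse cuts. Here the subspace is fixed, the graph varies, and the conclusions concern the geometry of the data. The usual comparison of Dirichlet energies bounds the worst-case ratio below only by a multiple of $k^{-2/(r-1)}$. The correct exponent comes from a weak-type $\ell_1$ inequality whose constant is independent of the number of vertices and of the bandwidth (Lemma 8).

Section II defines the problem. Section III constructs the graphs, and Section IV proves the main lower bounds. Table I collects the notation.

**Table I. Notation**

| Notation | Meaning |
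|---|---|
| $\mathcal X\subset\mathbb R^n$ | row or column space, of dimension $r$ |
| $V\in\mathbb R^{n\times r}$ | orthonormal basis of $\mathcal X$, with rows $v_i$ |
| $a_i=\lVert v_i\rVert$, $x_i=v_i/a_i$ | length and direction of row $i$ |
| $\nu_i=a_i^2/r$ | leverage weights, summing to one |
| $\lambda_1\le\dots\le\lambda_n$ | eigenvalues of the Laplacian $\mathcal L$ |
| $E_\ell$ | span of the first $\ell$ eigenvectors |
| $\lVert\cdot\rVert$ | Euclidean or operator norm |
| $c,C$ | positive absolute constants, varying between lines |

## II. The Best Eigengap of a Subspace

A *graph* is a symmetric nonnegative matrix $A$ with positive row sums $d_i$. Its diagonal entries are loops. Its Laplacian is $\mathcal L=I-D^{-1/2}AD^{-1/2}$, where $D=\operatorname{diag}(d)$.

The two graphs of FRPCAG can be chosen separately, so it suffices to treat one subspace $\mathcal X$. Throughout, $r\ge2$ and $\mathcal X$ is *nondegenerate*, meaning that every $a_i$ is positive. The row and column spaces of a matrix with no zero row or column are nondegenerate.

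**Definition 1.** A graph *carries* $\mathcal X$ with bandwidth $\ell<n$ if $\lambda_\ell<\lambda_{\ell+1}$ and $\mathcal X\subset E_\ell$. Its *ratio* is then $\lambda_\ell/\lambda_{\ell+1}$. For $k<n$, let $\varepsilon_k(\mathcal X)$ be the infimum of the ratio over all graphs carrying $\mathcal X$ with bandwidth at most $k$, or $1$ if there is no such graph. Set
$$\varepsilon(r,k)=\sup\{\varepsilon_k(\mathcal X):\ n>k,\ \mathcal X\subset\mathbb R^n\text{ nondegenerate},\ \dim\mathcal X=r\}.$$

We use three elementary facts.

- **(F1)** Let $W$ be symmetric and entrywise nonnegative, with $W\phi=\phi$ for a positive vector $\phi$. Then $I-W$ is the Laplacian of the graph $A_{ij}=\phi_iW_{ij}\phi_j$. By Perron–Frobenius, this applies to $W/\|W\|$ for every irreducible symmetric nonnegative $W$.
- **(F2)** Every Laplacian is positive semidefinite, has nonpositive off-diagonal entries, and annihilates the positive vector $D^{1/2}\mathbf 1$.
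- **(F3)** For $\gamma>0$, the filter $(I+\gamma\mathcal L)^{-1}$ is entrywise nonnegative. This follows from its Neumann series in $I-\mathcal L$.

## III. Graphs Construction

### A. One extra eigenvector suffices

Uneven leverage scores make it difficult to keep the weights nonnegative. We absorb them into the degrees. For this to work, the low-frequency space must contain the square root of its own leverage scores. One extra dimension is always enough to arrange this.

**Lemma 2.** Let $n\ge r+2$. There is a subspace $E\supset\mathcal X$ of dimension $r+1$ whose orthogonal projector $\Pi$ satisfies $(\sqrt{\Pi_{ii}})_{i\le n}\in E$.

*Proof.* For a unit vector $z\in\mathcal X^\perp$, put
$$h(z)_i=\sqrt{a_i^2+z_i^2},\qquad F(z)=(I-VV^\top)h(z).$$
The map $F$ is continuous, takes values in $\mathcal X^\perp$, and satisfies $F(-z)=F(z)$.

Suppose that $F(z)$ is never a scalar multiple of $z$. Then $tF(z)+(1-t)z\ne0$ for all $t\in[0,1]$. Thus $F/\|F\|$ is homotopic to the identity on the unit sphere of $\mathcal X^\perp$, and has degree one. But an even continuous self-map of a sphere of positive dimension has even degree [11, Section 2.2].

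Hence $F(z)\in\mathbb Rz$ for some $z$. Let $E=\mathcal X\oplus\mathbb Rz$. Then $h(z)\in E$ and $\Pi_{ii}=a_i^2+z_i^2=h(z)_i^2$. ∎

**Theorem 3.** Let $n\ge r+2$. Every nondegenerate $r$-dimensional $\mathcal X\subset\mathbb R^n$ is carried with bandwidth $r+1$ by a graph with spectrum
$$0,\ \underbrace{1-\tfrac1r,\dots,1-\tfrac1r}_{r},\ 1,\dots,1.$$
Moreover,
$$\varepsilon(r,r+1)=1-\frac1r.$$

*Proof.* Take $E$ and $\Pi$ from Lemma 2, and let $\phi_i=\sqrt{\Pi_{ii}/(r+1)}$. This is a positive unit vector in $E$. Therefore $\Pi-\phi\phi^\top$ is a projector of rank $r$, with diagonal entries $r\phi_i^2$. By Cauchy–Schwarz, its $(i,j)$ entry is at least $-r\phi_i\phi_j$. It follows that
$$W=\phi\phi^\top+\tfrac1r(\Pi-\phi\phi^\top)$$
is entrywise nonnegative, and $W\phi=\phi$. By (F1), $I-W$ is a Laplacian. It has the stated spectrum, and $E_{r+1}=E$.

For optimality, take $n=2r$ and $\mathcal X=\operatorname{span}\{e_{2i-1}-e_{2i}:i\le r\}$. The matrix $I-2VV^\top$ swaps the two coordinates in each pair, so it is nonnegative with zero diagonal. By (F2), every Laplacian satisfies $\operatorname{tr}(\mathcal L(I-2VV^\top))\le0$. If the graph carries $\mathcal X$ with bandwidth $\ell$, then $E_\ell^\perp\subset\mathcal X^\perp$, and
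$$(2r-\ell)\lambda_{\ell+1}\le\operatorname{tr}\big(\mathcal L(I-VV^\top)\big)\le\operatorname{tr}(\mathcal LVV^\top)\le r\lambda_\ell.\tag{2}$$
This excludes $\ell\le r$ and gives ratio at least $1-1/r$ for $\ell=r+1$. ∎

### B. A closed-form graph

Lemma 2 is topological. An explicit formula loses only a constant factor in the gap.

**Proposition 4.** Let $n\ge r+2$, and let $z$ be any unit vector in $\mathcal X^\perp$. Of the two vectors $a+\sqrt r\,(|z|\pm z)$, where $|z|$ is taken entrywise, let $q$ be one farthest from $\mathcal X$. Put $W=qq^\top+VV^\top$. Then $I-W/\|W\|$ is the Laplacian of a graph carrying $\mathcal X$ with bandwidth $r+1$ and ratio at most $1-1/(100r)$.

*Proof.* Since $q\ge a$ entrywise, $W$ is nonnegative, and $W_{ij}=0$ forces $x_i=-x_j$. If $W$ were reducible, all the $x_i$ would lie on one line, contradicting $r\ge2$. So (F1) applies.

The two candidates differ by $2\sqrt r\,z$, so $\operatorname{dist}(q,\mathcal X)^2\ge r$. Also $\|q\|^2\le9r$. The range of $W$ is $\mathcal X+\mathbb Rq$, and its nonzero eigenvalues are those of the Gram matrix of $[q,V]$. They are $1$, repeated $r-1$ times, and two numbers $\tau_-\le1\le\tau_+$ with
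$$\tau_-\tau_+=\operatorname{dist}(q,\mathcal X)^2\ge r,\qquad \tau_-+\tau_+=\|q\|^2+1\le10r.$$
The ratio is $1-\tau_-/\tau_+\le1-1/(100r)$. ∎

### C. Graphs with a large eigengap

Small ratios come from clustering the directions $x_i$. Define the root-mean-square cluster radius
$$\rho_k(\mathcal X)=\min\Big(\sum_\alpha\nu(C_\alpha)\max_{i\in C_\alpha}\|x_i-c_\alpha\|^2\Big)^{1/2}.$$
The minimum is over partitions of $\{1,\dots,n\}$ into at most $k$ nonempty sets $C_\alpha$, and over centers with $\|c_\alpha\|\le1$. Note that $\rho_k\le1$.

We perturb the span of the cluster indicators until it contains $\mathcal X$, as in the approximation theory of $L^p$ spaces [12]. A rank-one change of basis then restores positivity.

**Proposition 5.** For every $k<n$, we have $\varepsilon_k(\mathcal X)\le56\,r\rho_k(\mathcal X)$.

*Proof.* Fix a partition into $\ell\le k$ sets, centers $c_\alpha$, and positive numbers $\delta_\alpha\ge\max_{i\in C_\alpha}\|x_i-c_\alpha\|$. Define $s,t\in\mathbb R^\ell$ by $s_\alpha=\sqrt{r\nu(C_\alpha)}$ and $t_\alpha=\delta_\alpha s_\alpha$. Put
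$$\theta=\|s\|\|t\|=r\Big(\sum_\alpha\nu(C_\alpha)\delta_\alpha^2\Big)^{1/2}.$$
It suffices to show $\varepsilon_k(\mathcal X)\le56\theta$, and we may assume $\theta<1/56$.

Let $S\in\mathbb R^{n\times\ell}$ have entries $S_{i\alpha}=a_i/s_\alpha$ for $i\in C_\alpha$, and zeros elsewhere. Its columns are orthonormal. Let $B\in\mathbb R^{\ell\times r}$ have rows $s_\alpha c_\alpha$, and let $R=V-SB$. Row $i$ of $R$ has norm at most $(St)_i$. Thus $\|R\|\le\|t\|\le1/2$, and $B^\top B=(SB)^\top SB\succeq I/4$.

Set $N=R(B^\top B)^{-1}B^\top$. Then
$$(S+N)B=V,\qquad |N_{i\alpha}|\le4(St)_is_\alpha,\qquad \|N\|\le4\theta.$$
Define
$$\Phi=(S+N)(I+8ts^\top).$$
The second factor is invertible, so the range of $\Phi$ contains $\mathcal X$. Since $s^\top t\le\theta$, we have entrywise
$$\Phi\ge S+8Sts^\top-4(1+8s^\top t)Sts^\top\ge S+2Sts^\top>0.$$
Also $\|\Phi-S\|\le8\theta+4\theta(1+8\theta)\le14\theta$. Hence the $\ell$ singular values of $\Phi$ lie in $[1-14\theta,1+14\theta]$.

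By (F1), $I-\Phi\Phi^\top/\|\Phi\|^2$ is a Laplacian. Its space $E_\ell$ is the range of $\Phi$, and
$$\lambda_{\ell+1}=1,\qquad\lambda_\ell\le1-\Big(\frac{1-14\theta}{1+14\theta}\Big)^2\le56\theta.\qquad∎$$

### D. Sparse graphs

Ordinary spectral sparsification moves the eigenvectors. To keep them fixed, we use a partial coloring theorem of Lau, Wang and Zhou [13], which builds on Reis and Rothvoss [14]. It gives absolute constants $c_0,C_0>0$ with the following property.

> Let $M_1,\dots,M_m$ be positive semidefinite $n\times n$ matrices with $\sum_eM_e\preceq I$ and $m\ge C_0n$. Let $H\subset\mathbb R^m$ be a subspace of codimension at most $c_0m$. One can find in polynomial time a vector $y\in H\cap[-1,1]^m$, with at least $c_0m$ coordinates equal to $\pm1$, such that $\|\sum_ey_eM_e\|\le C_0\sqrt{n/m}$.

The next lemma applies their iteration with the eigenvector equations as constraints.

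**Lemma 6.** Suppose a graph carries $\mathcal X$ with bandwidth $\ell$ and ratio $\varepsilon<1-\eta$, where $\eta>0$. Then a graph with $O(n(\ell+\eta^{-2}))$ edges carries $\mathcal X$ with bandwidth $\ell$ and ratio at most $\varepsilon/(1-\eta)$.

*Proof.* Write $\mathcal L=\sum_eA_eb_eb_e^\top$. The sum runs over the $m$ edges $e=\{i,j\}$ that are not loops, and $b_e=e_i/\sqrt{d_i}-e_j/\sqrt{d_j}$. Put $M_e=A_e\mathcal L^{\dagger/2}b_eb_e^\top\mathcal L^{\dagger/2}$, where $\dagger$ denotes the pseudoinverse.

Let $H$ consist of the vectors $y$ for which $\sum_ey_eA_eb_eb_e^\top$ vanishes on $E_\ell$ and $\sum_{e\ni i}y_eA_e=0$ for every $i$. Its codimension is at most $n(\ell+1)$.

While $m>Cn(\ell+\eta^{-2})$, take a partial coloring $y$, with its sign chosen so that at least $c_0m/2$ coordinates equal $-1$. Replace $A_e$ by $(1+y_e)A_e$. This removes a fixed fraction of the edges. It preserves the degrees and the action of the Laplacian on the original space $E_\ell$. The new Laplacian dominates $1-C_0\sqrt{n/m}$ times the old one.

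The losses $C_0\sqrt{n/m}$ are bounded by a geometric series, with sum at most $\eta$ when $C$ is large. The final Laplacian therefore agrees with $\mathcal L$ on $E_\ell$, and is at least $(1-\eta)\lambda_{\ell+1}>\lambda_\ell$ on $E_\ell^\perp$. ∎

**Corollary 7.** Let $X^*\in\mathbb R^{p\times n}$ have rank $2\le r\le\min(p,n)-2$ and no zero row or column. Then $X^*$ is $(r+1,r+1)$-low-rank on two graphs with $O(nr^2)$ and $O(pr^2)$ edges, whose ratios are at most $1-1/(2r)$.

*Proof.* Apply Theorem 3, and then Lemma 6 with $\eta=1/(2r)$, to the row space and to the column space. ∎

## IV. Theoretical Analysis

We now show that no graph improves on Proposition 5 in the worst case, apart from a factor $O(r)$. Fix any graph and any $\ell$ with $\varepsilon=\lambda_\ell/\lambda_{\ell+1}<1$. We use the following objects.

- The Tikhonov filter $G=(I+\mathcal L/\lambda_{\ell+1})^{-1}$ is nonnegative by (F3). Its eigenvalues lie in $[1-\varepsilon,1]$ on $E_\ell$, and in $[0,1/2]$ on $E_\ell^\perp$.
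- Let $\phi$ be the positive unit vector proportional to $D^{1/2}\mathbf 1$. Then $P_{ij}=G_{ij}\phi_j/\phi_i$ is a Markov matrix with the same spectrum as $G$. It is reversible for $\mu_i=\phi_i^2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$, and inner products of functions, refer to $\mu$.
- Let $(\xi,\xi')$ be a random pair of vertices with law $\phi_iG_{ij}\phi_j$, and write $\Delta u=u(\xi')-u(\xi)$. For real functions, put $T(u)=\mathbb E|\Delta u|$. Then
$$\mathbb E[\Delta u\,\Delta w]=2\langle u,(I-P)w\rangle,\qquad\|u-Pu\|_1\le T(u).$$

### A. An eigengap gives a weak-type inequality

**Lemma 8.** For a function $u$ with values in a Euclidean space, let $\beta(u)=\|u-Pu\|_1+\varepsilon\|u\|_1$. Then, for all $s>0$,
$$\mathbb P(\|\Delta u\|\ge s)\le C\beta(u)/s.$$

The proof combines three known devices: diffusion followed by thresholding [15], total variation denoising with an $\ell_1$ fit [16], and the truncation argument for elliptic equations with $L^1$ data [17].

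*Proof.* Suppose first that $u$ is real-valued.

*Step 1: smoothing an indicator.* Let $f=\mathbf 1_B$, let $\tau=T(f)=2\langle f,(I-P)f\rangle$, and let $h=P^7f$. The function $h$ takes values in $[0,1]$ and has the same mean as $f$. The spectral bounds give
$$\|h-f\|_1=2\langle f,(I-P^7)f\rangle\le7\tau,\qquad \mathbb E(\Delta h)^2\le2\varepsilon\mu(B)+4^{-7}\tau.$$
Let $f'$ be $3h-1$ truncated to $[0,1]$. Then $|f'-f|\le3|h-f|$, so $\|f'-f\|_1\le21\tau$.

Also $f'=f$ outside $\{|h-f|>1/3\}$, a set of measure at most $21\tau$. Hence $\mathbb P(\Delta f'\ne0)\le43\tau$. Since $|\Delta f'|\le3|\Delta h|$, Cauchy–Schwarz gives
$$T(f')\le21\sqrt\tau\,\big(2\varepsilon\mu(B)+4^{-7}\tau\big)^{1/2}\le\frac\tau2+882\,\varepsilon\mu(B).$$

Now decompose any function $w$ into multiples of indicators, using the level sets of its positive and negative parts. Both $T$ and $\|\cdot\|_1$ are additive along this decomposition. Replacing each indicator $f$ by $f'$ produces a function $w'$ with
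$$\|w'-w\|_1\le21\,T(w),\qquad T(w')\le\tfrac12T(w)+882\,\varepsilon\|w\|_1.\tag{3}$$

*Step 2: splitting $u$.* Let $\kappa=1/84$, and let $w$ minimize $T(w)+\kappa\|u-w\|_1$. Comparison with the zero function gives $\|w\|_1\le2\|u\|_1$. Comparison with $w'$, using (3), gives
$$T(w)\le T(w')+\kappa\|w'-w\|_1\le\tfrac34T(w)+882\,\varepsilon\|w\|_1.$$
Writing $g=u-w$, we obtain
$$T(w)\le C\beta(u),\qquad\|g-Pg\|_1\le\|u-Pu\|_1+T(w)\le C\beta(u).\tag{4}$$

*Step 3: the remainder is rarely large.* Let $\psi=\min(g_+,s)$. For small $t>0$, replacing $w$ by $w+t\psi^2$ lowers $\|u-w\|_1$ by $t\|\psi\|_2^2$. It raises $T(w)$ by at most $tT(\psi^2)$. Minimality of $w$ and Cauchy–Schwarz give
$$\kappa\|\psi\|_2^2\le T(\psi^2)\le2\|\psi\|_2\big(\mathbb E(\Delta\psi)^2\big)^{1/2}.$$
Since $\psi$ is a nondecreasing 1-Lipschitz function of $g$,
$$\mathbb E(\Delta\psi)^2\le\mathbb E[\Delta\psi\,\Delta g]=2\langle\psi,g-Pg\rangle\le Cs\beta(u).$$
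Therefore $\mu(g\ge s)\le\|\psi\|_2^2/s^2\le C\beta(u)/s$. The same argument applies to $-g$.

If $|\Delta u|\ge3s$, then one of $|\Delta w|$, $|g(\xi)|$ and $|g(\xi')|$ is at least $s$. Markov's inequality and (4) handle the first event. This proves the scalar case.

*Step 4: vector values.* Let $\gamma$ be a standard Gaussian vector. For any fixed $y$, the event $|\gamma^\top y|\ge\|y\|/2$ has probability at least $1/2$. Also $\mathbb E_\gamma\beta(\gamma^\top u)\le\beta(u)$. Apply the scalar case to $\gamma^\top u$ at level $s/2$, and average over $\gamma$. ∎

### B. The filter mixes nearly parallel rows

**Proposition 9.** Let $Z$ be a matrix with columns in $E_\ell$ and nonzero rows $z_i$. Write $\hat z_i=z_i/\|z_i\|$. For $0<\delta\le2$,
$$\sum_{i,j}G_{ij}\|z_i\|\|z_j\|\,\mathbf 1\{\|\hat z_i-\hat z_j\|\ge\delta\}\le\frac{C\varepsilon}{\delta}\|Z\|_F^2.\tag{5}$$

Chebyshev's inequality would give $\varepsilon/\delta^2$ here. The improvement to $\varepsilon/\delta$ uses the exact containment in $E_\ell$.

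*Proof.* Put $y(i)=z_i/\phi_i$. Then
$$\|y\|_2=\|Z\|_F,\qquad\|y-Py\|_2\le\varepsilon\|Z\|_F,\qquad\mathbb E\|\Delta y\|^2\le2\varepsilon\|Z\|_F^2.\tag{6}$$
The left side of (5) equals $\mathbb E[\|y(\xi)\|\|y(\xi')\|\mathbf 1_\Omega]$, where $\Omega=\{\|\hat z_\xi-\hat z_{\xi'}\|\ge\delta\}$.

The degrees are arbitrary, so we treat each scale of $\|y\|$ separately. Fix a smooth function $\chi$ equal to one on $[1/2,3]$ and supported in $[1/4,4]$. For $m\in\mathbb Z$, set
$$\Psi_m(v)=2^m\chi(2^{-m}\|v\|)\,v.$$
At any $v$, at most five indices $m$ contribute, and each satisfies $2^m\le4\|v\|$. Hence, with constants independent of the dimension,
$$\sum_m\|\Psi_m(v)\|\le C\|v\|^2,\quad\sum_m\|\nabla\Psi_m(v)\|\le C\|v\|,\quad\sum_m\|\nabla^2\Psi_m(v)\|\le C.$$
Let $u_m=\Psi_m\circ y$. Expand $u_m(j)-u_m(i)$ to first order at $y(i)$, with integral remainder, and average over $j$ with weights $P_{ij}$. By Cauchy–Schwarz and (6),
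$$\sum_m\beta(u_m)\le C\big(\|y\|_2\|y-Py\|_2+\mathbb E\|\Delta y\|^2+\varepsilon\|y\|_2^2\big)\le C\varepsilon\|Z\|_F^2.\tag{7}$$

If $\|\Delta y\|>\|y(\xi)\|/2$, then $\|y(\xi)\|\|y(\xi')\|\le6\|\Delta y\|^2$. By (6), these pairs contribute at most $12\varepsilon\|Z\|_F^2$.

For any other pair in $\Omega$, choose $m$ with $2^m\le\|y(\xi)\|<2^{m+1}$. Then $2^{m-1}\le\|y(\xi')\|\le3\cdot2^m$, so $\Delta u_m=2^m\Delta y$. Since $\|\Delta y\|^2\ge\|y(\xi)\|\|y(\xi')\|\delta^2$, we get $\|\Delta u_m\|\ge4^m\delta/2$. By Lemma 8, these pairs contribute at most
$$\sum_m6\cdot4^m\,\mathbb P\big(\|\Delta u_m\|\ge4^m\delta/2\big)\le\frac C\delta\sum_m\beta(u_m).$$
Now (7) completes the proof. ∎

### C. The trade-off between bandwidth and eigengap

**Theorem 10.** For all $r\ge2$ and $k\ge r+1$,
$$c\,k^{-1/(r-1)}\le\varepsilon(r,k)\le Cr\,k^{-1/(r-1)},\tag{8}$$
and
$$\frac1r\le1-\varepsilon(r,k)\le\min\Big\{\frac{k-r}{r},\ 4\sqrt{\frac{\ln k}{r}}\Big\}.\tag{9}$$

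*Proof.* *Upper bound in (8).* Let $\delta\le1$. Balls of radius $\delta/2$ around a $\delta$-separated subset of the unit sphere have disjoint interiors and lie in a shell of thickness $\delta$. Comparing volumes, such a subset has at most
$$2r(1+2/\delta)^{r-1}\le(12/\delta)^{r-1}$$
points. A maximal one is a $\delta$-net. Thus $\rho_k(\mathcal X)\le12k^{-1/(r-1)}$ for every $\mathcal X$, and Proposition 5 applies.

*Lower bound in (8).* Put $n=2k$ and $\delta=n^{-1/(r-1)}$. By volume, the unit ball of $\mathbb R^{r-1}$ contains $n$ points at mutual distance at least $\delta$. Lift them to the upper unit hemisphere of $\mathbb R^r$, which does not decrease distances. Let $Z$ have the lifted points as rows, and let $\mathcal X$ be an $r$-dimensional subspace containing its columns.

Suppose a graph carries $\mathcal X$ with bandwidth $\ell\le k$ and ratio $\varepsilon$. Then $\operatorname{tr}G\le\ell+(n-\ell)/2\le3n/4$. Proposition 9 gives
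$$(1-\varepsilon)n\le\operatorname{tr}(Z^\top GZ)\le\operatorname{tr}G+\sum_{i\ne j}G_{ij}\le\frac{3n}4+\frac{C\varepsilon n}\delta.$$
Hence $\varepsilon\ge c\delta$, and $\delta\ge\frac12k^{-1/(r-1)}$.

*Proof of (9).* The left inequality follows from Theorem 3. The bound $(k-r)/r$ follows from (2) when $k<2r$, and is trivial otherwise.

For the last bound, let $n=k^2$ and $s=\sqrt{8\ln k/r}$. We may assume $s<1$. Two random vectors in $\{\pm r^{-1/2}\}^r$ have inner product above $s$ with probability at most $k^{-4}$, by Hoeffding's inequality. So there are $n$ unit vectors with all pairwise inner products at most $s$. Form $Z$ and $\mathcal X$ from them as before. For a graph carrying $\mathcal X$ with bandwidth $\ell\le k$, (F2) and $\mathbf 1^\top\mathcal L\mathbf 1\ge0$ give
$$n\lambda_\ell\ge\operatorname{tr}(Z^\top\mathcal LZ)\ge\operatorname{tr}\mathcal L+s\sum_{i\ne j}\mathcal L_{ij}\ge(1-s)\operatorname{tr}\mathcal L\ge(1-s)(n-k)\lambda_{\ell+1}.$$
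The ratio is therefore at least $1-s-1/k\ge1-4\sqrt{\ln k/r}$. ∎

### D. Small ratios and clusterable data

Let $\sigma_k(\mathcal X)$ be the least $\delta$ for which $k$ closed balls of radius $\delta$ contain directions $x_i$ of total $\nu$-weight at least $1/2$. Note that $\sigma_k\le1$.

**Theorem 11.** For every nondegenerate $\mathcal X\subset\mathbb R^n$ of dimension $r\ge2$, and every $k<n$,
$$\frac c{\sqrt r}\max\{\sigma_{2k}(\mathcal X),\ \rho_{2k}(\mathcal X)^3\}\le\varepsilon_k(\mathcal X)\le56\,r\rho_k(\mathcal X).$$

*Proof.* The upper bound is Proposition 5. The lower bound is trivial if no graph carries $\mathcal X$ with bandwidth at most $k$. Otherwise, take such a graph, with bandwidth $\ell$ and ratio $\varepsilon$, and fix $0<\delta\le2$.

Let $\zeta\in L^2(\mathbb R^r)$ be the function $(\delta/2-\|\cdot\|)_+$ scaled to unit norm. Direct integration gives $\int\|\nabla\zeta\|^2=2(r+1)(r+2)/\delta^2$. By symmetry, each directional derivative has $1/r$ of this energy.

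Let $K_{ij}$ be the inner product of the translates $\zeta(\cdot-x_i)$ and $\zeta(\cdot-x_j)$. Then $K_{ij}=0$ when $\|x_i-x_j\|\ge\delta$. With $s=\delta/\sqrt{3r}$,
$$1-K_{ij}\le\min\Big\{1,\frac{\|x_i-x_j\|^2}{s^2}\Big\}=\int_0^s\frac{2t}{s^2}\mathbf 1\{\|x_i-x_j\|\ge t\}\,dt.$$
Proposition 9, applied to $Z=V$, gives $\sum_{i,j}G_{ij}a_ia_j(1-K_{ij})\le C\varepsilon r/s$.

Choose a matrix $Y$ with $(YY^\top)_{ij}=a_ia_jK_{ij}$. Then $\|Y\|_F^2=r$. Since $G$ is nonnegative, $a^\top Ga\ge\operatorname{tr}(V^\top GV)\ge(1-\varepsilon)r$. Consequently
$$\operatorname{tr}(Y^\top(I-G)Y)=r-a^\top Ga+\sum_{i,j}G_{ij}a_ia_j(1-K_{ij})\le C\varepsilon r^{3/2}/\delta.$$
The matrix $I-G$ dominates half the projector onto $E_\ell^\perp$. Thus $Y$ is within squared Frobenius distance $C\varepsilon r^{3/2}/\delta$ of a matrix of rank at most $k$.

We use a theorem of Guruswami and Sinop [18]. For $m\ge k$, every matrix has at most $m$ rows such that projection onto their span has squared Frobenius error at most $(m+1)/(m+1-k)$ times the best rank-$k$ error. Take $m=2k-1$.

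If $x_i$ is at distance at least $\delta$ from all the selected directions, then row $i$ of $Y$ is orthogonal to the selected rows. It contributes $a_i^2=r\nu_i$ to the error. The set $O$ of such indices therefore satisfies
$$\nu(O)\le C\sqrt r\,\varepsilon/\delta.\tag{10}$$

Choosing $\delta$ to make the right side $1/2$ gives $\sigma_{2k}\le C\sqrt r\,\varepsilon$. Treating $O$ as one more cluster, with center zero, gives
$$\rho_{2k}^2\le\delta^2+C\sqrt r\,\varepsilon/\delta.$$
The choice $\delta=(\sqrt r\,\varepsilon)^{1/3}$ yields $\rho_{2k}^3\le C\sqrt r\,\varepsilon$. If either choice of $\delta$ exceeds $2$, the corresponding bound is trivial. If $\varepsilon=0$, let $\delta\to0$ in (10). ∎

### E. Remarks on the theoretical analysis

*Intrinsic dimension.* Let $\Gamma\ge1$. Suppose that for every $\delta\in[\delta_0,1]$ the directions can be covered by $\Gamma\delta^{-d}$ balls of radius $\delta$, and that no ball of radius $\delta$ has weight above $\Gamma\delta^d$. For $k\le\delta_0^{-d}/(8\Gamma)$, we then have $\sigma_{2k}\ge(8\Gamma k)^{-1/d}$ and $\rho_k\le(\Gamma/k)^{1/d}$. By Theorem 11, $\varepsilon_k(\mathcal X)$ has order $k^{-1/d}$, with constants depending on $r$, $d$ and $\Gamma$.

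*Consequence for FRPCAG.* By (8), making the ratios in (1) at most a small $\varepsilon$ for all rank-$r$ matrices requires bandwidth at least $(c/\varepsilon)^{r-1}$. Bandwidth $(Cr/\varepsilon)^{r-1}$ suffices. This is a statement about the guarantee (1), and is not a lower bound on the error of the estimator.

*Normalization matters.* Theorem 3 fails for the unnormalized Laplacian $D-A$. Let $\mathcal X$ be spanned by $e_1-e_2$ and a zero-sum vector with support $\{3,\dots,n\}$. Bandwidth three forces $E_3=\mathcal X\oplus\mathbb R\mathbf 1$. The vector $e_1+e_2-\frac2n\mathbf 1$ is orthogonal to $E_3$, has squared norm $2-4/n$, and has no more energy than $e_1-e_2$. Hence $\lambda_3/\lambda_4\ge1-2/n$.

*Loops matter.* Without loops, every diagonal entry of $\mathcal L$ equals one. If $e_1\in\mathcal X$, then $\lambda_\ell\ge1$, while the trace gives $\lambda_{\ell+1}\le n/(n-\ell)$. The ratio is then at least $1-\ell/n$.

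## V. Computational Complexity

Given $V$, the factors of the graph in Proposition 4 take $O(nr)$ arithmetic operations to compute. Lemma 6 with $\eta=1/(200r)$ then gives $O(nr^2)$ edges and ratio at most $1-1/(200r)$, in polynomial time in exact real arithmetic. We do not claim an efficient algorithm for the optimal constant of Theorem 3.

For $n\ge2(r+1)$, the edge count in Corollary 7 is within a factor $O(r)$ of the minimum for generic data.

**Proposition 12.** Let $r\le k<n$. For Lebesgue-almost every $Z\in\mathbb R^{n\times r}$, any graph carrying the column space of $Z$ with bandwidth at most $k$ has at least $r(n-k)$ edges, loops included.

*Proof.* Fix a set of $m$ edges and a bandwidth $\ell\le k$. The positive weights for which $\lambda_\ell<\lambda_{\ell+1}$ form an open subset of $\mathbb R^m$, on which $E_\ell$ varies smoothly. The matrices with columns in one of these spaces form a smooth image of a manifold of dimension $m+\ell r$. This image has measure zero if $m+\ell r<nr$. There are finitely many choices of edge set and bandwidth. ∎

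## VI. Conclusion

For normalized Laplacians with loops, every nondegenerate subspace of dimension $2\le r\le n-2$ lies in the span of the first $r+1$ eigenvectors of a graph with $O(nr^2)$ edges. What restricts the model is the size of the eigengap. Over all graphs, the optimal worst-case ratio is exactly $1-1/r$ at bandwidth $r+1$, and has order $k^{-1/(r-1)}$ for fixed rank and growing bandwidth. For a given subspace of fixed dimension, a small ratio is equivalent to clusterability, up to doubling the number of clusters.

Three gaps remain: the factor $r$ in (8), the range between the two sides of (9), and the factor $r$ in the number of edges. Learning such graphs from corrupted observations is a separate problem, which is not addressed here.
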